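# A 3/4 Guarantee for Resource-Fair Batched LLM Serving: Counterexamples and a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Zhou (2026) study throughput maximization in batched large language model (LLM) serving when at most $B$ requests run at once and their decode progress may differ by at most $\alpha$. Their main theorem states that the Insert-Short-Jobs-with-Limit (ISJL) algorithm has competitive ratio at least $3/4$ for every $B\ge2$. We show that this is false for every $B\ge2$: the ratio is at most $14/19$ for $B=2$ and at most $(B+1)/(2B)$ for $B\ge3$.

We then prove the $3/4$ guarantee, for all $B\ge2$ and all $\alpha$, for a different polynomial-time algorithm. The model is the same: offline and nonpreemptive, with known request lengths. The proof is elementary and self-contained. For $B\le3$ a simpler algorithm suffices, with competitive ratio at least $2B/(3B-1)$.

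**Keywords:** scheduling, resource fairness, LLM serving, approximation algorithms

## 1. Introduction

An LLM server advances a batch of requests by one token per step. A request becomes more expensive as its context grows, so a request that has just started can be slowed by a far more advanced one in the same batch. Yao and Zhou (2026) control this effect by bounding the difference in progress within a batch. They ask how much of the optimal throughput under this constraint an efficient scheduler can attain.

**The status of the 3/4 guarantee.** Their Theorem 3 asserts that ISJL always attains three quarters of the optimum. That statement has no proof, simpler or otherwise, because it fails on small instances. The guarantee can be recovered by changing the algorithm, and this paper does so without restricting the batch size, the fairness budget or the request lengths.

### 1.1 Main Contributions

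**Counterexamples for every batch size.** Proposition 1 in Section 2 refutes the $3/4$ bound for ISJL for each $B\ge2$. It also refutes the bound of about $0.77$ claimed for the tuned version with $B=2$.

**A short proof for small batches.** Section 3.1 gives one lemma of lower bounds and one lemma on inserting requests into a batch. From these, Theorem 1 obtains in a few lines an offline algorithm with ratio at least $2B/(3B-1)$. This is $4/5$ for $B=2$ and $3/4$ for $B=3$.

**The 3/4 guarantee for all batch sizes.** Theorem 2 gives an offline polynomial-time algorithm with ratio at least $3/4$ for every $B\ge2$. Its main step inserts requests into two batches and averages over the $B$ ways of cutting the sorted request list. The proof has four cases and is longer than the argument printed for ISJL. We know of no earlier valid proof of this guarantee for a polynomial-time algorithm.

### 1.2 Other Related Works

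**LLM Inference and Fair Serving.** The closest work is Yao and Zhou (2026). The model is theirs, as is the ratio $B/(2B-1)$ for static longest-first batching. The layout in Lemma 2(b)(ii), which inserts up to $2\alpha$ tokens of work ahead of a batch, is adapted from their Phase ONE. Jaillet et al. (2025) and Feng et al. (2026) analyze LLM scheduling under a memory constraint. Sheng et al. (2024) study fairness between clients.

**Scheduling Optimization.** For $\alpha=0$ the model is the batch machine studied by Lee et al. (1992). For $\alpha\ge o_1$, where $o_1$ is the largest length, it is makespan minimization on identical machines. Our list-scheduling steps follow Graham (1969). We also use four standard techniques: bisection on a target makespan (Hochbaum and Shmoys 1987), weighting functions (Johnson et al. 1974), charging a batch to the preceding one (Coffman et al. 1980), and taking the best of several shifts (Hochbaum and Maass 1985). No result of these papers is assumed.

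## 2. Model

A worker has $B\ge2$ slots, and $n$ requests wait at time $0$. Their lengths are known positive integers $o_1\ge\dots\ge o_n$. A schedule gives request $i$ a slot and a start time $s_i\ge0$. The request occupies that slot alone and without interruption during $[s_i,s_i+o_i)$. This is the convention of the integer program by which Yao and Zhou define the optimum. We assume $n>B$, since otherwise it is optimal to start all requests together.

**Fair Serving Metric.** Fix an integer $\alpha\ge0$. A running request has progress $t-s_i$ at time $t$. Hence a schedule is *fair* if $|s_i-s_j|\le\alpha$ whenever requests $i$ and $j$ overlap. Call the open interval $(s_i+\alpha,\,s_i+o_i)$ the *tail* of request $i$; it is empty if $o_i\le\alpha$. Then

$$\text{a schedule is fair if and only if no request starts inside a tail.}\tag{1}$$

A *static batch*, in which at most $B$ requests start together, is fair. So is a concatenation of fair schedules. We may use real start times, because rounding them all down preserves both feasibility and fairness.

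**Objective and Performance Metric.** Let $T^*$ be the least makespan of a fair schedule, and let $T_{\mathcal A}$ be the makespan of algorithm $\mathcal A$. Throughput is total length divided by makespan, so the competitive ratio is $\mathrm{CR}(\mathcal A)=\inf T^*/T_{\mathcal A}$, taken over all instances and all $\alpha$. We write $z^+=\max\{z,0\}$.

### 2.1 Examples on Which ISJL Fails

We recall how ISJL begins when at least $B$ requests are longer than $\alpha$, as in both examples below. Slot $j\ge2$ receives the budget $\min\{2\alpha,\,o_1-o_j+\beta\}$. Requests are scanned in decreasing order, and each joins the pack of the highest-numbered slot whose budget still has room for it, if there is one. The packs run from time $0$.

For $B=2$ and a pack of length $p>\alpha$, request 1 starts at time $p-\alpha$ and request 2 follows the pack. Further requests are admitted only when no running request has progress above $\alpha$. The general version (Algorithm 3 of Yao and Zhou) uses $\beta=\alpha$. The tuned version for $B=2$ (their Algorithm 2) uses $\beta=(\sqrt{17}-1)\alpha/4$.

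**Proposition 1 (Failure of the bound for ISJL).** *The general version of ISJL has competitive ratio at most $14/19$ for $B=2$, and at most $(B+1)/(2B)$ for $B\ge3$. The tuned version has competitive ratio at most $26/35$. All these numbers are below $3/4$.*

*Proof of Proposition 1.* Let $B\ge3$ and $\alpha=mB$. Take $B$ requests of length $\alpha+1$ and $B$ requests of length $m$. Every budget equals $\alpha$, so all requests of length $m$ go to slot $B$ and occupy it throughout $[0,\alpha)$.

Any request of length $\alpha+1$ that starts before time $\alpha$ is running at time $\alpha-1$, so at most $B-1$ of them do. Hence $T_{\mathrm{ISJL}}\ge2\alpha+1$. Two static batches take time $\alpha+1+m$. Letting $m\to\infty$ gives the bound. For example, with $B=\alpha=3$ and lengths $4,4,4,1,1,1$, ISJL needs at least $7$ steps and $5$ suffice.

Now let $B=2$ and $\alpha=8$, and take the lengths
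$$17,\quad c+3,\quad c+3,\quad c,\quad 2,$$
with $c=10$ for the general version and $c=9$ for the tuned one. The budget $14-c+\beta$ is $12$ in the first case and about $11.25$ in the second. In both cases the pack is $\{c,2\}$.

Request 1 therefore runs during $[c-6,c+11)$ and request 2 during $[c+2,2c+5)$. When request 1 ends, request 2 has progress $9>\alpha$. The last request must wait until time $2c+5$, so $T_{\mathrm{ISJL}}=3c+8$.

Instead, run $c,17$ on one slot and $2,c+3,c+3$ on the other, without idling. The start times are $0,2,c,c+5$. Two of the tails are $(8,c)$ and $(10,c+5)$, and the others begin after time $c+5$. This schedule is fair by (1) and has makespan $2c+8$. The ratios are thus at most $28/38$ and $26/35$. ∎

**Remark 1.** The argument of Yao and Zhou compares each stage with a rearrangement of three or four requests, and treats general $B$ by considering two slots at a time. Neither comparison bounds $T^*$ from below. In the examples, the better schedule moves work between stages or spreads it over all slots. Their budget-dependent bound for ISJL is never below $3/4$, so it fails as well.

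## 3. Fair Scheduling Algorithms

Call a request *short* if its length is at most $\alpha$, *long* if its length exceeds $2\alpha$, and *medium* otherwise. Add dummy requests with $o_i=0$ for $i>n$. *Group $j$* consists of requests $(j-1)B+1,\dots,jB$, and $L_j$ is its largest length.

Let $k$ be the number of groups with $L_j>2\alpha$, or $k=1$ if there is none. The *padded length* of request $i$ is
$$\hat o_i=\begin{cases}\max\{o_i,\,L_j-\alpha\}&\text{if $i$ is in group } j\le k,\\ o_i&\text{otherwise.}\end{cases}$$
Put $P=(L_1-\alpha)^+$.

### 3.1 Lower Bounds and Insertion

**Lemma 1 (Lower bounds).** *Let $T\ge T^*$.*

*(a) $L_1+\dots+L_k\le T$.*

*(b) The padded lengths can be split into $B$ sets such that each set has sum at most $T$, and sum at most $T-P$ after its largest element is deleted.*

*(c) If $\alpha<L_3$ and $L_2\le2\alpha$, then $2L_2+L_3\le T+\alpha$.*

*Proof of Lemma 1.* Fix an optimal schedule. If two long requests overlap a common request, they start within $2\alpha$ of each other and so overlap each other. Overlapping is therefore an equivalence relation on long requests, with classes of size at most $B$.

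Let $J_1$ be request 1. For $j=2,\dots,k$, choose $J_j$ among the first $(j-1)B+1$ requests and outside the classes of $J_1,\dots,J_{j-1}$. Then $J_j$ has length at least $L_j$, and no request overlaps two of the $J_j$. In particular they are disjoint in time, which proves (a).

By (1), at most one request on each slot meets the tail of $J_j$. Extend that request to cover the whole tail, using a dummy if there is none. Do this for every slot and every $j$. No request is extended twice, and the intervals on each slot remain disjoint.

The $i$th largest new length is at least $o_i$. For each $j\le k$, at least $jB$ new lengths are at least $L_j-\alpha$. Hence the $i$th largest new length is at least $\hat o_i$. Each slot has total at most $T$, and at most $T-P$ without the request covering the tail of $J_1$. Reducing the $i$th largest length to $\hat o_i$, for every $i$, proves (b).

For (c), some slot runs two requests of length at least $L_2$, and the first of them starts at a time $s\le T-2L_2$. Some slot runs three requests of length at least $L_3$, and the second of them starts at a time $t\in[L_3,\,T-2L_3]$. If $t\le s+\alpha$, the claim follows. Otherwise $t\ge s+L_2$ by (1). Then $T\ge L_2+2L_3\ge2L_2+L_3-\alpha$, since $L_3>\alpha\ge L_2-\alpha$. ∎

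Part (b) and the pigeonhole principle give

$$\sum_i\hat o_i\le BT,\qquad 2L_2\le\hat o_B+L_2\le T,\qquad 3L_3\le T,\qquad P+2L_3\le T.\tag{2}$$

We next describe the building blocks of our schedules. A group with largest length $L$ is arranged in $B$ *rows*, one per slot. A row consists of a possibly empty *prefix* of short requests, then one member $i$ of the group, then $(L-\alpha-o_i)^+$ units of idle time. Every row thus has length at least $L-\alpha$.

A *filler* is either a single request or a *bundle*: a string of short requests, run back to back, that all start within $\alpha$ of the first. A static batch of at most $B$ fillers is fair.

**Lemma 2 (Insertion).** *Let the rows of a group have lengths $q_1\le\dots\le q_B$.*

*(a) The rows can be served fairly in time $q_B$.*

*(b) Suppose $q_B=L$. Let $1\le r\le B$, and take at most $r$ fillers, each of length at most $h\le2\alpha$. The rows and fillers can be served fairly in time $\max\{L,\,q_r+h\}$ in each of the following situations:*

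- *(i) the fillers are short requests;*
- *(ii) all prefixes are empty;*
- *(iii) the fillers are single requests, $L\le2\alpha$ and $h\ge\alpha$.*

*Proof of Lemma 2.* For (a), let all rows end at time $q_B$. Every member starts in $[q_B-L,\,q_B-L+\alpha]$. So no request starts after time $q_B-L+\alpha$, and no tail begins before it.

For (i), add the fillers to the prefixes of the $r$ shortest rows, at most one to each, and apply (a).

For (ii), start the fillers at time $0$ on the slots of the $r$ shortest rows. Start the members of these rows at time $h$, and the other members at time $(h-\alpha)^+$. All starts lie in $[0,\alpha]\cup\{h\}$. Tails of fillers lie in $(\alpha,h)$, and tails of members begin at $\max\{\alpha,h\}$ or later. The bound on the time follows from $L-\alpha\le q_r$.

For (iii), put $Y=q_r$. For $u\in[Y-\alpha,\alpha]$ define *layout $F(u)$* as follows. Start all rows at time $0$, but in the $B-r$ longest rows hold the member back until time $u$ if it would start earlier. Start the fillers at time $Y$ on the slots of the $r$ shortest rows. Prefixes have length at most $\alpha$, so:

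- every request in a row starts in $[0,\alpha]$;
- tails in the $r$ shortest rows lie in $(\alpha,Y)$;
- the other rows end by $\max\{L,u+L\}$, and their tails begin at $\max\{\alpha,u+\alpha\}\ge Y$ or later.

Tails of fillers begin at $Y+\alpha$, so $F(u)$ is fair. For $u=Y-\alpha$ we have $u+L\le Y+\alpha\le Y+h$, as required. ∎

### 3.2 Single Insertion (Warm-Up Case, $B\le3$)

**Algorithm 1: Single Insertion (SI).**

1. Serve groups $2,\dots,k$ as static batches. The requests after group $k$ are the fillers, with lengths $x_1\ge x_2\ge\cdots$. Thus $x_1=L_{k+1}\le2\alpha$.
2. If $x_1\le\alpha$, add each filler to the prefix of a currently shortest row of group 1. Serve the rows by Lemma 2(a).
3. If $x_1>\alpha$, serve the first $r$ fillers with group 1 by Lemma 2(b)(ii), with $h=x_1$. Serve the other fillers in order, in static batches of $B$. Use the best $r\in\{1,\dots,B\}$.

SI is fair and can be implemented in $O(n\log n)$ arithmetic operations.

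**Theorem 1 (Competitive ratio of Algorithm 1).** *For every $B\ge2$ and $\alpha\ge0$,*
$$T_{\mathrm{SI}}\le T^*+\Bigl(1-\frac1B\Bigr)o_{B+1},\qquad\text{and hence}\qquad \mathrm{CR}(\mathrm{SI})\ge\frac{2B}{3B-1}.$$

*Proof of Theorem 1.* If Step 2 is used and leaves no row longer than $L_1$, then SI is optimal by Lemma 1(a). Otherwise, let $W$ be the total padded length of group 1 and the fillers. We claim that they are served within time $(W-x_1)/B+x_1$.

In Step 2, a longest row was a shortest one when it received its last filler, of some length $x\le x_1$. Its length is therefore at most $(W-x)/B+x$. In Step 3, the choice $r$ takes time $q_r+x_1+x_{r+1}+x_{r+B+1}+\cdots$. The average of this over $r$ is $(W-x_1)/B+x_1$. This proves the claim.

Group $j$ has total padded length $W_j\ge L_j+(B-1)L_{j+1}$, so
$$L_j\le W_j/B+(1-1/B)(L_j-L_{j+1}).$$
Adding these inequalities for $j=2,\dots,k$ to the claim gives $T_{\mathrm{SI}}\le\sum_i\hat o_i/B+(1-1/B)L_2$. Both statements now follow from (2). ∎

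### 3.3 Generalization ($B\ge2$)

SI loses up to $L_2$, which may be as large as $T^*/2$. Inserting into both of the first two groups brings the loss down to $T^*/3$.

**Proposition 2 (Meeting a target).** *There is a polynomial-time construction that, given an integer $T\ge T^*$, returns a fair schedule of makespan at most $4T/3$.*

**Algorithm 2: Double Insertion (DI).** Say that an integer $T$ is *accepted* if the construction of Proposition 2, run with target $T$, returns a fair schedule of makespan at most $4T/3$. Bisect between $0$ and $\sum_i o_i$, keeping the lower end rejected and the upper end accepted. When the ends differ by one, return the schedule of the upper end.

**Theorem 2 (Competitive ratio of Algorithm 2).** *For every $B\ge2$ and $\alpha\ge0$, DI is fair and runs in time polynomial in the input size, and*
$$\mathrm{CR}(\mathrm{DI})\ge\frac34.$$

*Proof of Theorem 2.* Every integer $T\ge T^*$ is accepted. The bisection ends with $T$ accepted and $T-1$ rejected, so $T\le T^*$. ∎

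*Proof of Proposition 2.* Rescale time, including $\alpha$, so that $T=6$. We must finish by time $8$. By (2), $L_2\le3$ and $L_3\le2$. Cases 1 and 2 are handled greedily, and Cases 3 and 4 by averaging.

**Case 1: $L_2\le\alpha$.** Take the requests outside group 1 in decreasing order. Add each to the prefix of any row of group 1 whose length then stays at most $8$. If all are placed, Lemma 2(a) finishes the case.

Suppose a request of length $x$ fits nowhere. Every row is then longer than $8-x$, so $x>2$ by (2). Consider this request and those already placed; all have padded length at least $x$. Give each weight $2$ if its padded length exceeds $6-x$, and weight $1$ otherwise.

Every row has weight at least $2$, so the total weight exceeds $2B$. But a set in Lemma 1(b) contains at most two of these requests, and only one if that one has weight $2$. This is a contradiction.

**Case 2: $2<\alpha<L_2$ and $L_1>L_2+2$.** Put $b=L_2-\alpha$ and $Z=(4-b,4)$. By (2), we have $b<1$, $k=1$ and $2<P\le\hat o_B<4$. Call a request a *giant* if its length exceeds $4$.

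Start member $i$ of group 1 on slot $i$ at time $8-\hat o_i$, or at time $4-b$ if $8-\hat o_i\in Z$. The slot of a giant has one *bin*, namely the time before the giant starts, which has length at least $2$. Every other slot has two bins, $[0,4]$ and $[4,8]$, and the second already holds the member with its padding.

Take the remaining requests in decreasing order. Put a medium request at the end of an empty bin $[0,4]$. Put a short request at the beginning of the free time of any bin in which it fits without starting in $Z$.

No request starts in $Z$ or after time $8-\hat o_B$. Tails of requests outside group 1 lie in $Z$. A tail in group 1 begins at $8-\hat o_i+\alpha\ge8-P$ or at $4-b+\alpha>8-L_2$, and so not before $8-\hat o_B$. Hence the schedule is fair.

Suppose a request of length $x$ fits nowhere. If $x\le1$, every bin has free time less than $1$, and every giant ends after time $7$. Each slot then carries padded length more than $6$, contrary to (2).

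So $x>1$. Consider this request and those already placed, and weight them by their padded length $p\ge x$:

- a non-giant has weight $1$ if $p\le4-x$, and weight $2$ otherwise;
- a giant has weight $3$ if $p\le6-x$, and weight $4$ otherwise.

Every bin of length $4$ has free time less than $x$. If the failed request is short, this holds because $x>b$. If it is medium, it holds because each such bin already contains a length of at least $x>2$. Each such bin therefore has weight at least $2$. If a giant has weight $3$, then $x<2$, so its bin is not empty. Thus every slot has weight at least $4$, and the total weight exceeds $4B$.

However, every set in Lemma 1(b) has weight at most $4$. A giant has at most one weighted companion. If it has one, the companion's length is below $2<4-x$, and the two weights are $3$ and $1$. Without a giant, weight $5$ or more needs one of the following:

- five requests, which is impossible because $4x>6-P$;
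- four requests, one of weight $2$, which is impossible because $(4-x)+3x>6$;
- three requests, two of weight $2$, which is impossible because their sum exceeds $8-x$ and is at least $3x$.

This contradiction finishes Case 2.

**The averaging step.** Suppose that groups 1 and 2 are arranged in rows, none longer than the largest length of its group. Call one of them the *front* group, with largest length $L$ and row lengths $q_1\le\dots\le q_B$. Call the other the *back* group, with largest length $L'$ and row lengths $y_1\le\dots\le y_B$. Let there be $N\ge1$ fillers, with lengths $2\alpha\ge x_1\ge\dots\ge x_N$, and put $x_i=0$ for $i>N$.

For $r\in\{1,\dots,B\}$, define $r'\in\{1,\dots,B\}$ by $r+r'\equiv N\pmod B$, and put
$$V_r=q_r+y_{r'}+x_{r+1}+x_{r+B+1}+x_{r+2B+1}+\cdots.$$
Each row, and each filler but the first, occurs in exactly one $V_r$. Fix $r$ minimizing $V_r$. Then

$$BV_r\le\sum_iq_i+\sum_iy_i+\sum_{i\ge2}x_i.\tag{3}$$

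If $r<N$, form the *split schedule*. Serve the first $r$ fillers with the front group and the last $r'$ fillers with the back group. Serve those in between in order, in full static batches. Whenever Lemma 2(b) applies to both groups, this takes time

$$V_r+\max\{x_1,\,L-q_r\}+(L'-y_{r'}-x^*)^+,\qquad\text{where }x^*=x_{N-r'+1}.\tag{4}$$

If $r\ge N$, then $r'=B+N-r\ge N$ and $V_r=q_r+y_{r'}$.

**Case 3: $L_2>2\alpha$.** Here $k\ge2$. Put $h=\max\{\alpha,L_{k+1}\}$, so that $h\le\min\{2,2\alpha\}$. Serve groups $3,\dots,k$ as static batches, and leave all prefixes in groups 1 and 2 empty.

Among the requests after group $k$, string those of length at most $h/2$ into bundles, closing a bundle as soon as its length exceeds $h/2$. The others are single fillers. All $N$ fillers have length at most $h$, and all but at most one are longer than $h/2$. If $N\le B$, static batches finish by time $L_1+\dots+L_k+h\le8$.

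Let $N>B$. Lengthen the exceptional filler, if any, to $h/2$ with idle time. This adds less than $x_1$, which (3) does not count. Put
$$\lambda=\max\{\alpha,L_3\},\qquad g=\min\{L_1-L_2,\ L_2-\lambda\}.$$
Padded lengths in group $j\le k$ are at least $\max\{\alpha,L_{j+1}\}$. So in group 1 or in group 2, all rows are within $g$ of the largest length. Make that group the back group. Applying the same observation to groups $3,\dots,k$, we get from (2) and (3) that
$$V_r+h+\sum_{j=3}^kL_j\le6+\lambda.$$
By Lemma 2(b)(ii) and (4), the total time is at most $6+\lambda+(g-h/2)^+$.

The definition of $g$ gives $L_1+L_2\ge2\lambda+3g$. If $k\ge3$, then $\lambda=L_3$, and Lemma 1(a) gives $\lambda+g\le2$. If $k=2$, then $\lambda=h\le2$, and Lemma 1(a) gives $h/2+g\le(2h+3g)/3\le2$. Either way the total time is at most $8$.

**Case 4: $\alpha<L_2\le2\alpha$, and $\alpha\le2$ or $L_1\le L_2+2$.** This covers all remaining instances, and $k=1$. Put
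$$a=\min\{\alpha,2\},\qquad b=L_2-\alpha,\qquad h=\max\{a,L_3\},\qquad e=(b-L_3)^+.$$
Then $b\le a\le h\le\min\{2,2a\}$ and $L_1\le\hat o_B+a$. By (2), $L_1+L_2\le6+a$. The idle time in a row of group 2 is not part of the padded lengths, but it is at most $e$.

To *top up* a group, keep moving unassigned requests from outside groups 1 and 2 into its prefixes, as long as some request fits without making a row longer than the group's largest length. Only short requests can fit. Afterwards, each unassigned request is longer than the space left in any row of that group.

Top up group 2, and top up group 1 as well if $h+e>2$. The unassigned requests are the fillers. If there are none, Lemma 2(a) gives time $L_1+L_2\le8$. Otherwise apply the averaging step with group 1 in front. Then $x_1\le L_3$, and $V_r\le6+e$ by (2) and (3).

In the split schedule, Lemma 2(b) applies to group 2 through (i) if $x^*\le\alpha$ and through (iii) otherwise. The last term of (4) vanishes because group 2 was topped up.

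*Case 4a: $h+e>2$.* Then $e>0$, so $L_3<b$, all fillers are short, and $h=a$. Also $a+b\le L_2\le3$, so $L_3<a+b-2\le1$.

If $r<N$, Lemma 2(b)(i) applies to group 1, and $L_1-q_r<x_1$. So (4) is at most $6+e+L_3=6+b\le8$.

If $r\ge N$, serve all fillers with one of the two groups by Lemma 2(b)(i), and serve the other group alone. The two choices take times $q_r+x_1+L_2$ and $y_{r'}+x_1+L_1$. Their sum is at most
$$(6+e)+2L_3+(6+a)=12+a+b+L_3\le16,$$
so one of them is at most $8$.

*Case 4b: $h+e\le2$.* Now group 1 has empty prefixes, and $L_1-q_r\le a\le h$. If $r<N$, Lemma 2(b)(ii) applies to group 1, and (4) is at most $6+e+h\le8$.

Let $r\ge N$, and write $Q=q_r$ and $Y=y_{r'}$. Then $Y+h+Q\le8$, and $L_2\le Y+h$ because group 2 was topped up. We let the two groups share the interval $[Y,Y+h]$. Suppose that $u$ and $v$ satisfy

$$Y-\alpha\le u\le\alpha,\qquad u+L_2\le Y+h,\qquad Y+h-a\le v\le Y+a.\tag{5}$$

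Serve group 2 and the fillers in layout $F(u)$, with $r'$ in place of $r$. This leaves $r'-N=B-r$ slots free from time $Y$. On these slots, start the members of the $B-r$ longest rows of group 1 at time $v\ge Y$. The other $r$ slots are free by time $Y+h$, and the other $r$ members start then. The makespan is at most $\max\{8,\,v+L_1\}$.

All starts lie in $[0,\alpha]\cup\{Y,v,Y+h\}$. Tails of fillers lie in $(Y+\alpha,Y+h)$. Tails in group 1 begin at $v+\alpha\ge\max\{\alpha,Y+h\}$ or later. Tails in group 2 avoid $[0,\alpha]\cup\{Y,Y+h\}$. Hence the schedule is fair provided that $v$ lies in no tail of group 2.

If $Y+h-a\le2\alpha$, take $v=Y+h-a$ and $u=v-\alpha$. Then (5) holds because $b\le a\le h\le2a$. Each tail in group 2 ends by $Y\le v$ or begins at $u+\alpha=v$ or later. Moreover $v+L_1\le Y+h+Q\le8$, so we are done.

Otherwise $Y+h-a>2\alpha\ge L_2\ge Y$, so $h>a$. It follows that $a=\alpha$, $h=L_3$, $e=0$ and $Y\ge L_3>\alpha$. We compare two schedules.

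- Take $u=Y-\alpha>0$ and $v=u+L_2=Y+b$. Then (5) holds because $h-\alpha\le b\le a\le h$, and all of group 2 ends by time $v$. The makespan is at most $\max\{8,C_1\}$, where $C_1=v+L_1=Y+L_2+P$.
- Serve group 2 alone, and serve all fillers with group 1 by Lemma 2(b)(ii). This takes time $C_2=L_2+h+Q$.

Since $L_2<Y+h-\alpha$ and $Y+Q\le6$, we have $C_2<6+(2h-\alpha)$. By Lemma 1(c) and (2),
$$C_1+C_2=(Y+Q)+(2L_2+h)+P\le6+(6+\alpha)+(6-2h)=18-(2h-\alpha).$$
Adding the two inequalities gives $C_1+2C_2<24$. So one of the two schedules ends by time $8$.

Every case uses only sorting, greedy placement and a comparison of at most $B$ sums. The construction therefore takes polynomial time. ∎

## 4. Conclusion

ISJL does not have competitive ratio $3/4$ for any batch size $B\ge2$. In the offline nonpreemptive model with known lengths, that guarantee is met by Single Insertion for $B\le3$ and by Double Insertion for every $B\ge2$. Yao and Zhou state their additive profit bound for any fair algorithm with a given throughput ratio, so it can be used with Double Insertion in place of ISJL.

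We have not considered online arrivals or uncertain lengths. We also leave open whether a single rule, without case distinctions, attains $3/4$ for all $B$.
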